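# A short proof of the iteration bound of the full Nesterov–Todd step algorithm for monotone semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache and Tabchouche analysed a full Nesterov–Todd step algorithm for monotone semidefinite linear complementarity problems, with threshold $\tau=2/\sqrt{10}$ and update parameter $\theta=(6/(23n))^{1/2}$. From a strictly feasible point with proximity at most $\tau$ at $\mu_0=1/2$, it needs $O(\sqrt n\log\frac n\epsilon)$ iterations to reach accuracy $\epsilon$. We give a short, self-contained proof for the same algorithm and parameters, valid for all $n\ge1$. After scaling, the two new iterates dominate a pair of commuting matrices $I+W$ and $I-W$. This one comparison yields both strict feasibility and the invariance of the neighborhood. Local quadratic convergence is not needed for the bound and is proved separately.

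**Keywords:** semidefinite linear complementarity, interior-point methods, Nesterov–Todd direction, polynomial complexity.

## 1. Introduction

Write $\mathbb S^n$ for the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\operatorname{Tr}(XY)$. The data of a semidefinite linear complementarity problem (SDLCP) are a linear map $L:\mathbb S^n\to\mathbb S^n$ and a matrix $Q\in\mathbb S^n$. One seeks $X,Y\in\mathbb S^n$ with

$$X\succeq0,\qquad Y\succeq0,\qquad Y=L(X)+Q,\qquad X\bullet Y=0. \tag{1}$$

Such systems arise, for example, as optimality conditions of semidefinite least squares problems.

Interior-point methods (IPMs) for the monotone SDLCP go back to Kojima, Shindoh and Hara [4]. The search direction considered here is that of Nesterov and Todd (NT) [6, 7]. De Klerk [2] analysed full NT steps for semidefinite optimization (SDO), using the proximity measure of Jiang [3] and following the treatment of linear optimization (LO) by Roos, Terlaky and Vial [10]. Wang and Lesaja [13] treated complementarity problems over symmetric cones. Wang et al. [11, 12] sharpened the quadratic convergence estimate for SDO and for symmetric optimization. Achache and Tabchouche [1] then adapted de Klerk's analysis to (1) and obtained the bound $O(\sqrt n\log\frac n\epsilon)$ with $\tau=2/\sqrt{10}$ and $\theta=(6/(23n))^{1/2}$. More recently, Permenter [9] gave an elementary analysis of a method with geodesic updates, and Ma, Végh and Vladu [5, Section 4] gave a simple analysis of a modified Newton step for vector complementarity problems. These last two works concern different algorithms.

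The proof in [1] studies the nonsymmetric product of the new iterates. It establishes feasibility by following a determinant along the step. It then separates a skew-symmetric part, bounds the smallest eigenvalue of the product, and estimates the second-order term in two norms. This gives quadratic convergence, from which the effect of the barrier update is deduced. The analyses in [2, 11, 12, 13] also pass through quadratic convergence.

Our purpose is to show that the theorem of [1] needs none of these steps. The scaled new iterates have the form $S+W$ and $S-W$, where $S\succeq I$ and $\|W\|_F<1$. They therefore dominate $I+W$ and $I-W$, and feasibility is immediate. The proximity measure depends only on the inner product of the iterates and that of their inverses. The first is computed exactly. The second can only increase on passing to $I\pm W$, where it is a sum of scalars.

Several ingredients are known. The scaling and the use of the difference of the two scaled directions are standard [2, 10]. Trace expressions for proximity, such as (6) below, occur in the gradient measure of Nesterov and Todd [7], in the analysis of Peng, Roos and Terlaky [8], and in Permenter's divergence [9]. Permenter also observes that the scaled NT update has exactly the form $I\pm W$ when $XY=\mu I$ [9, Section 2.4]. The contribution here is to use this pair as a lower bound throughout the neighborhood and to derive the whole complexity result from that comparison. We know of no earlier proof along these lines.

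Section 2 describes the algorithm, Section 3 contains the proofs, and Section 4 concludes. Since the algorithm is unchanged, we refer to [1] for numerical results.

As for notation, $E\preceq F$ (respectively $E\prec F$) means that $F-E$ is positive semidefinite (respectively definite), and $\|E\|_F^2=\operatorname{Tr}(E^TE)$. The identity matrix is $I$, and logarithms are natural.

## 2. The full Nesterov–Todd step method

This section fixes the assumptions, the search directions and the algorithm, which are those of [1].

### 2.1. The central path

A pair $(X,Y)$ is *strictly feasible* if $X\succ0$, $Y\succ0$ and $Y=L(X)+Q$. We make two standing assumptions.

- **Interior point.** A strictly feasible pair exists.
- **Monotonicity.** $Z\bullet L(Z)\ge0$ for all $Z\in\mathbb S^n$.

The central path consists of the strictly feasible pairs with $XY=\mu I$ for some $\mu>0$. It motivates the method, but we use none of its properties.

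### 2.2. The search directions

Let $(X,Y)$ be strictly feasible and let $\mu>0$. The positive definite matrix

$$P=X^{1/2}(X^{1/2}YX^{1/2})^{-1/2}X^{1/2}$$

satisfies $PYP=X$. The NT direction is the solution in $\mathbb S^n\times\mathbb S^n$ of

$$\Delta Y=L(\Delta X),\qquad \Delta X+P\,\Delta Y P=\mu Y^{-1}-X. \tag{2}$$

With $D=P^{1/2}$, put

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DYD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta X D^{-1}}{\sqrt\mu},\qquad D_Y=\frac{D\,\Delta Y D}{\sqrt\mu}. \tag{3}$$

Then (2) becomes

$$D_Y=\bar L(D_X),\qquad D_X+D_Y=V^{-1}-V, \tag{4}$$

where $\bar L(Z)=D\,L(DZD)\,D$. Monotonicity gives $Z\bullet\bar L(Z)=(DZD)\bullet L(DZD)\ge0$. Hence $Z\mapsto Z+\bar L(Z)$ is injective, and so bijective, on $\mathbb S^n$. Thus the direction exists, is unique, and satisfies

$$D_X\bullet D_Y\ge0. \tag{5}$$

The full step is $X_+=X+\Delta X$, $Y_+=Y+\Delta Y$. By (2), it preserves the equation $Y=L(X)+Q$.

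Proximity to the central path is measured by $\delta(X,Y;\mu)=\frac12\|V^{-1}-V\|_F$. Expanding the square and using $V^2=\mu^{-1}D^{-1}XYD$, we get

$$4\delta^2(X,Y;\mu)=\frac{X\bullet Y}{\mu}+\mu\,X^{-1}\bullet Y^{-1}-2n. \tag{6}$$

### 2.3. The algorithm

> **Input:** an accuracy $\epsilon>0$;
> an update parameter $\theta$ (default $(6/(23n))^{1/2}$);
> a barrier parameter $\mu_0>0$ (default $1/2$);
> a strictly feasible pair with $\delta(X^0,Y^0;\mu_0)\le\tau=2/\sqrt{10}$.
>
> Set $(X,Y,\mu):=(X^0,Y^0,\mu_0)$.
>
> **While** $n\mu\ge\epsilon$:
> 1. solve (2);
> 2. set $(X,Y):=(X+\Delta X,\,Y+\Delta Y)$;
> 3. set $\mu:=(1-\theta)\mu$.

*Figure 1: Algorithm 2.3 of [1].*

## 3. Complexity analysis

The iteration bound follows from Lemmas 1 and 3. We use two elementary facts about the semidefinite order.

**Property 1.** *Let $E,F,Z\in\mathbb S^n$.*

1. *If $0\prec E\preceq F$, then $F^{-1}\preceq E^{-1}$.*
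2. *If $E\preceq F$ and $Z\succeq0$, then $E\bullet Z\le F\bullet Z$.*

For the first, $E^{-1/2}FE^{-1/2}$ has all eigenvalues at least $1$, so its inverse satisfies $E^{1/2}F^{-1}E^{1/2}\preceq I$. For the second, take the trace of $Z^{1/2}(F-E)Z^{1/2}\succeq0$.

### 3.1. Feasibility and local quadratic convergence

Fix a strictly feasible pair $(X,Y)$ and $\mu>0$, and write $\delta=\delta(X,Y;\mu)$. Define

$$S=\tfrac12(V^{-1}+V),\qquad R=\tfrac12(V^{-1}-V),\qquad W=\tfrac12(D_X-D_Y),\qquad w=\|W\|_F^2 .$$

Then $\|R\|_F=\delta$. Since $S\succ0$ and $S^2=I+R^2$, we have

$$S\succeq I,\qquad \|S\|_F^2=n+\delta^2. \tag{7}$$

By (4), $D_X=R+W$ and $D_Y=R-W$. So (5) says that

$$w\le\delta^2. \tag{8}$$

Finally, $V+R=S$, and (3) gives

$$X_+=\sqrt\mu\,D(S+W)D,\qquad Y_+=\sqrt\mu\,D^{-1}(S-W)D^{-1}. \tag{9}$$

The first lemma proves feasibility and controls both inner products in (6).

**Lemma 1.** *If $\delta<1$, then $(X_+,Y_+)$ is strictly feasible, and*

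$$\frac{X_+\bullet Y_+}{\mu}=n+\delta^2-w,\qquad \mu\,X_+^{-1}\bullet Y_+^{-1}\le n+\frac{w}{1-w}. \tag{10}$$

*Proof.* The eigenvalues $\lambda_i$ of $W$ satisfy $\sum_i\lambda_i^2=w<1$ by (8). Together with (7), this gives

$$S+W\succeq I+W\succ0,\qquad S-W\succeq I-W\succ0 .$$

By (9), the new pair is strictly feasible, and

$$\frac{X_+\bullet Y_+}{\mu}=(S+W)\bullet(S-W)=\|S\|_F^2-w=n+\delta^2-w .$$

Applying Property 1 to each factor in turn, we also obtain

$$
\begin{aligned}
\mu\,X_+^{-1}\bullet Y_+^{-1}&=(S+W)^{-1}\bullet(S-W)^{-1}\le(I+W)^{-1}\bullet(I-W)^{-1}\\
&=\sum_{i=1}^n\Big(1+\frac{\lambda_i^2}{1-\lambda_i^2}\Big)\le n+\frac w{1-w}. \qquad\blacksquare
\end{aligned}
$$

The next lemma is not used for the iteration bound and may be skipped. We include it because [1] also asserts local quadratic convergence. It improves [1, Lemma 7], which has $1-\delta^2$ in place of $1-\delta^4$. We claim no novelty for this sharpening, which is known for LO [10] (see [11, 12] for its conic extensions), or for the classical trace inequality in its proof.

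**Lemma 2.** *If $\delta<1$, then*

$$\delta(X_+,Y_+;\mu)\le\frac{\delta^2}{\sqrt{2(1-\delta^4)}} .$$

*In particular, $\delta(X_+,Y_+;\mu)\le\delta^2$ whenever $\delta\le2/\sqrt{10}$.*

*Proof.* The matrix $C=(S+W)(S-W)$ has symmetric part $H=I+R^2-W^2\succ0$. Its inverse $N$ satisfies $N^THN=\frac12(N+N^T)$, so

$$0\le\|H^{1/2}N-H^{-1/2}\|_F^2=\operatorname{Tr}H^{-1}-\operatorname{Tr}N .$$

Let $z_i$ be the eigenvalues of $R^2-W^2$, with orthonormal eigenvectors $u_i$. By (6) and (9),

$$4\delta^2(X_+,Y_+;\mu)=\operatorname{Tr}(C+N-2I)\le\operatorname{Tr}(H+H^{-1}-2I)=\sum_i\frac{z_i^2}{1+z_i}.$$

Since $z_i=\|Ru_i\|^2-\|Wu_i\|^2$, the positive $z_i$ sum to at most $\delta^2$, and the absolute values of the negative ones sum to at most $w\le\delta^2$. The last sum is therefore at most

$$\delta^2\cdot\frac{\delta^2}{1+\delta^2}+\delta^2\cdot\frac{\delta^2}{1-\delta^2}=\frac{2\delta^4}{1-\delta^4}.$$

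For the final assertion, $\delta^2\le\frac25$ implies $2(1-\delta^4)\ge1$. $\blacksquare$

### 3.2. The barrier parameter update

We now substitute (10) into (6). The range of $\theta$ below contains the default value, because $\frac6{23}<\frac4{15}$.

**Lemma 3.** *If $\delta\le2/\sqrt{10}$ and $0<\theta\le(4/(15n))^{1/2}$, then*

$$\delta(X_+,Y_+;(1-\theta)\mu)\le2/\sqrt{10}.$$

*Proof.* We have $0\le w\le\delta^2\le\frac25$ and $n\theta^2+\delta^2\le\frac4{15}+\frac25=\frac23$. Also $\theta\le(4/15)^{1/2}<\frac7{12}$, so $\frac1{1-\theta}\le\frac{12}5$. By (6) and Lemma 1,

$$
\begin{aligned}
4\delta^2(X_+,Y_+;(1-\theta)\mu)
&\le\frac{n+\delta^2-w}{1-\theta}+(1-\theta)\Big(n+\frac w{1-w}\Big)-2n\\
&=\frac{n\theta^2+\delta^2-w}{1-\theta}+\frac{(1-\theta)w}{1-w}\\
&\le\frac{12}5\Big(\frac23-w\Big)+\frac53\,w\;\le\;\frac85 .
\end{aligned}
$$

As $\frac85=4\,(2/\sqrt{10})^2$, the claim follows. $\blacksquare$

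### 3.3. The iteration bound

Let $(X^k,Y^k)$ and $\mu_k=(1-\theta)^k\mu_0$ denote the result of performing steps 1–3 of Figure 1 $k$ times. We assume $\epsilon\le n\mu_0$, since otherwise the loop is never entered. The following statement contains Theorem 1 of [1] and the explicit count in its Lemma 10. The analysis in [1] assumes $n\ge2$ (see its Lemma 9).

**Theorem 1.** *Let $L$ be monotone, $n\ge1$, $0<\theta\le(4/(15n))^{1/2}$ and $0<\epsilon\le n\mu_0$. Let $(X^0,Y^0)$ be strictly feasible with $\delta(X^0,Y^0;\mu_0)\le2/\sqrt{10}$.*

1. *Every iterate is well defined and strictly feasible, and $\delta(X^k,Y^k;\mu_k)\le2/\sqrt{10}$.*
2. *The inequality $X^k\bullet Y^k\le\epsilon$ holds whenever*
$$k\ge1+\frac1\theta\log\frac{2n\mu_0}\epsilon .$$
*For $n\ge2$, the summand $1$ can be omitted.*
3. *The while loop ends after at most $1+\frac1\theta\log\frac{n\mu_0}\epsilon$ iterations.*

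*In particular, for $\theta=(6/(23n))^{1/2}$ and $\mu_0=\frac12$, both counts are*

$$O\Big(\sqrt n\,\log\frac n\epsilon\Big).$$

*Proof.* Part 1 follows by induction from the unique solvability of (2) and Lemmas 1 and 3.

For $k\ge1$, (8) and (10) then give

$$n\mu_{k-1}\le X^k\bullet Y^k\le\big(n+\tfrac25\big)\mu_{k-1}. \tag{11}$$

The right-hand side is at most $2n\mu_{k-1}$. If $n\ge2$, it is even at most $2n\mu_k$, because $n+\frac25\le\frac65n$ and $1-\theta\ge\frac35$. Since $\mu_j\le\mu_0e^{-\theta j}$ for all $j\ge0$, part 2 follows.

If the loop is entered for the $k$-th time, then $\epsilon\le n\mu_{k-1}\le n\mu_0e^{-\theta(k-1)}$. This proves part 3.

For the default values, $1/\theta=\sqrt{23n/6}$ and $2n\mu_0/\epsilon=n/\epsilon\ge2$, which gives the last assertion. $\blacksquare$

**Remark.** The stopping test in Figure 1 monitors $n\mu$ rather than $X\bullet Y$. By (11), the pair returned has $\epsilon\le X\bullet Y<2\epsilon$ if $n\ge2$. If $n=1$, it has $\epsilon\le X\bullet Y<\frac75\cdot\frac{12}5\,\epsilon<4\epsilon$. To have the returned pair itself satisfy $X\bullet Y\le\epsilon$, run the test with $\epsilon/2$ (or $\epsilon/4$ if $n=1$). The order of the bound is unchanged.

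## 4. Conclusion and further questions

We have reproved the complexity theorem of Achache and Tabchouche with its original direction, neighborhood and update parameter. Monotonicity gives $\|W\|_F\le\delta$, and the inequality $V+V^{-1}\succeq2I$ allows the new iterates to be compared with $I\pm W$. The rest is the scalar estimate of Lemma 3. It would be interesting to know whether the same comparison shortens the analysis of infeasible-start methods, where (5) need not hold.

## References

[1] Achache, M. and Tabchouche, N. (2018). A full Nesterov-Todd step primal-dual path-following interior-point algorithm for semidefinite linear complementarity problems. *Croatian Operational Research Review*, 9, 37–50.

[2] De Klerk, E. (2002). *Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications*. Kluwer, Dordrecht.

[3] Jiang, J. (1998). A long step primal-dual path following method for semidefinite programming. *Operations Research Letters*, 23, 53–62.

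[4] Kojima, M., Shindoh, S. and Hara, S. (1997). Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM Journal on Optimization*, 7, 86–125.

[5] Ma, H., Végh, L. A. and Vladu, A. (2026). Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

[6] Nesterov, Yu. E. and Todd, M. J. (1997). Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22, 1–42.

[7] Nesterov, Yu. E. and Todd, M. J. (1998). Primal-dual interior-point methods for self-scaled cones. *SIAM Journal on Optimization*, 8, 324–364.

[8] Peng, J., Roos, C. and Terlaky, T. (2001). New complexity analysis of the primal-dual method for semidefinite optimization based on the Nesterov-Todd direction. *Journal of Optimization Theory and Applications*, 109, 327–343.

[9] Permenter, F. (2020). A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047, version of August 2020.

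[10] Roos, C., Terlaky, T. and Vial, J.-Ph. (1997). *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley, Chichester.

[11] Wang, G. Q., Bai, Y. Q., Gao, X. Y. and Wang, D. Z. (2015). Improved complexity analysis of full Nesterov–Todd step interior-point methods for semidefinite optimization. *Journal of Optimization Theory and Applications*, 165, 242–262.

[12] Wang, G. Q., Kong, L. C., Tao, J. Y. and Lesaja, G. (2015). Improved complexity analysis of full Nesterov–Todd step feasible interior-point method for symmetric optimization. *Journal of Optimization Theory and Applications*, 166, 588–604.

[13] Wang, G. Q. and Lesaja, G. (2013). Full Nesterov–Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP. *Optimization Methods and Software*, 28, 600–618.
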